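# On the Price of a Single Kernel in Transfer Learning of Functional Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nonparametric regression with a regular design, ridge regression with one fixed Gaussian kernel is minimax optimal over every Sobolev class. Lin and Reimherr (2022) asked whether transfer learning for functional linear regression (FLR) admits a similar kernel, serving source and offset slopes of different, unknown smoothness. We show that in general it does not, and we find the exact order of the loss. When the curves are Brownian motion in multifractal time, every kernel loses a factor $\sqrt{\log n}$ in the target sample size $n$. This holds even if the kernel is designed for the true covariance and an oracle chooses the penalty. Conversely, for Gaussian curves with any covariance, we construct from unlabeled curves a kernel that loses no more than this over any bounded range of smoothness. Over an unbounded range, the sharp factor is $\sqrt{\log n\log\log n}$.

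## 1 Introduction

Functional data are often costly to collect, which makes it attractive to borrow information from related tasks. Lin and Reimherr (2022) developed such a method for the scalar-on-function model
$$Y=\int_0^1X(t)\beta(t)\,dt+\varepsilon .$$
Their algorithm, TL-FLR, fits a kernel ridge estimator to the pooled sources and then fits an offset to the target sample. Its guarantees require a correctly specified reproducing kernel Hilbert space (RKHS), and both steps use the same one.

An offset may be smoother than the source slope, and neither smoothness is usually known. In nonparametric regression this difficulty has a simple remedy: the Gaussian kernel is optimal for every smoothness, so only the penalty needs tuning. Section 7 of the revised version of Lin and Reimherr (2022) asks whether FLR has a comparable remedy. The complication is that rates in FLR depend on the composition of the kernel with the covariance of the curves.

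We answer this question while allowing the kernel to depend on the covariance in any way. Our contributions are the following.

1. We give a natural process for which no kernel is optimal across smoothness levels. It is Brownian motion run on a multifractal clock, a standard model for cumulative asset returns (Mandelbrot et al., 1997). It satisfies the usual eigenvalue assumption for every Sobolev order, yet each fixed kernel is suboptimal for almost every order. The loss is a factor $\sqrt{\log n}$ in sample size.

2. We construct one kernel from unlabeled curves with which TL-FLR adapts to both smoothness levels and both radii at this cost. No eigenvalue or commutativity condition is needed.

3. We show that the worst-case factor for orders in $[1,M]$ is of order $\sqrt{\log n\cdot\log\min(M,\log n)}$, for every $3\le M\le\infty$.

4. We extend the $\sqrt{\log n}$ lower bound to other one-parameter methods, including principal component truncation and early stopping.

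**Literature review.** Cai and Yuan (2012) established minimax prediction rates for FLR with a well-specified kernel. That an overly smooth penalty can be harmless goes back to Natterer (1984), whose forward operator is tied to the smoothness scale by a norm equivalence. For nonparametric regression, Wang and Jing (2021) proved such robustness for Matérn kernels, and Lin and Reimherr (2024, 2025) proved it for fixed-bandwidth Gaussian kernels. The closest result in FLR is that of Gupta et al. (2024). They obtain optimal rates under misspecification when the kernel and the covariance share an ordered eigenbasis with polynomial eigenvalues. In all these robustness results, the eigenvalue exponent is an affine function of the smoothness. Our loss arises when that function is curved.

Several ingredients are classical. The spectral exponent of our example is known for integer orders (Solomyak and Verbitsky, 1995; Nazarov, 2006), and we derive it by the partition method of Birman and Solomyak (1967). The partitions are Tunstall parsing trees, and our count parallels the redundancy calculation in universal coding (Krichevsky and Trofimov, 1981; Tjalkens and Willems, 1992). The upper bound uses a variant of the square-root law for polygonal approximation of convex curves (Dudley, 1974). To handle very small penalties, we treat the spectral tail as extra regularization, following Bartlett et al. (2020).

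**Notation.** We write $a\lesssim b$ if $a$ is at most a constant multiple of $b$, and $a\asymp b$ if the reverse also holds. For operators these relations refer to the Loewner order $\preceq$. A *kernel* is any bounded positive semidefinite operator $G$ on $L^2=L^2[0,1]$, and $\|f\|_G=\inf\{\|g\|_{L^2}:G^{1/2}g=f\}$ is its RKHS norm. For the covariance operator $C$, we instead write $\|f\|_C^2=\langle f,Cf\rangle$.

## 2 Preliminaries and Backgrounds

**Problem Set-up.** The target task $t=0$ and the sources $t\in\mathcal S$ supply independent observations
$$Y_i^{(t)}=\langle X_i^{(t)},\beta^{(t)}\rangle+\varepsilon_i^{(t)},\qquad i\le n_t .$$
All curves are centered Gaussian with a common covariance $C$, where $\operatorname{tr}C\le1$. The errors are standard normal and independent of the curves. Put $n_{\mathcal S}=\sum_{t\in\mathcal S}n_t$ and $\beta_{\mathcal S}=\sum_{t\in\mathcal S}n_t\beta^{(t)}/n_{\mathcal S}$. The excess risk is $\mathcal E(\hat\beta)=\|\hat\beta-\beta^{(0)}\|_C^2$.

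**Similarity Measure.** For $m>1/2$, consider the Matérn kernel
$$K_m(s,t)=\frac1{2\pi}\int_{\mathbb R}e^{i\omega(s-t)}(3+\omega^2)^{-m}\,d\omega .$$
Its RKHS is the Sobolev space $H^m[0,1]$. The squared norm $\|f\|_m^2$ is the minimum of $(2\pi)^{-1}\int(3+\omega^2)^m|\hat F(\omega)|^2d\omega$ over extensions $F$ of $f$ to $\mathbb R$. It increases with $m$ and dominates $\|f\|_{L^2}^2$. We assume
$$\|\beta_{\mathcal S}\|_{m_{\mathcal S}}\le R,\qquad \|\beta^{(0)}-\beta^{(t)}\|_m\le h\quad(t\in\mathcal S).\tag{1}$$
The radii $R,h\le1$ are unknown. So are the orders $m_{\mathcal S}$ and $m$, which lie in a given range $\mathcal I=[m_-,m_+]$ with $1/2<m_-<m_+\le\infty$.

Let $s_1(m)\ge s_2(m)\ge\cdots$ be the eigenvalues of $\Gamma_m=K_m^{1/2}CK_m^{1/2}$. Our benchmark is
$$\Psi(m,h;n)=\min_{d\ge1}\Big\{h^2s_{d+1}(m)+\frac dn\Big\}.$$
Whenever $nh^2s_1(m)\ge1$, every estimator based on $n$ observations has worst-case risk $\gtrsim\Psi(m,h;n)$ over the $H^m$ ball of radius $h$ (Appendix A).

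**Learning Framework.** The ridge fit with kernel $G$ and penalty $\lambda$ minimizes
$$\frac1n\sum_{i=1}^n(Y_i-\langle X_i,f\rangle)^2+\lambda\|f\|_G^2 .$$
TL-FLR computes this fit on the pooled sources to obtain $\hat\beta_{\mathcal S}$. It then adds the fit to the target residuals $Y_i^{(0)}-\langle X_i^{(0)},\hat\beta_{\mathcal S}\rangle$.

For the lower bounds we give the method two advantages. All sources share a known slope $\beta_{\mathcal S}$, so that only $\delta=\beta^{(0)}-\beta_{\mathcal S}$ has to be learned. The penalty is chosen with knowledge of both the data and $\delta$. With $\hat\delta_\lambda$ denoting the fit to $n$ target residuals, the resulting loss is
$$\mathcal E_n^*(G,\delta)=\inf_{\lambda>0}\|\hat\delta_\lambda-\delta\|_C^2 .$$
An *admissible* kernel may depend on $n$ and $C$. It may also be random, provided that it is independent of the target sample and its law does not depend on $\delta$. This includes kernels learned from the sources.

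## 3 Methodology

### 3.1 Building One Kernel for All Orders

For each order $m$, the best $d$-dimensional model comes from the leading eigenfunctions of $\Gamma_m$. Merging these models over a fine grid of orders would multiply the dimension by a logarithm. We can keep far fewer orders, because a slope of intermediate smoothness splits into a rougher part and a smoother part. Two retained orders therefore control the logarithm of the approximation error along the chord between them.

> **Algorithm 1: Kernel construction**
>
> **Input:** $N$ unlabeled curves with sample covariance $\hat C$; the range $\mathcal I$.
>
> **Step 1.** Put $\Lambda=\lceil\log N\rceil$, $L=\lfloor\Lambda\min(m_+-m_-,\Lambda)\rfloor$ and $\mathcal M=\{m_-+i/\Lambda:0\le i\le L\}$. For $m\in\mathcal M$, compute the eigenpairs $(\hat s_j(m),\hat\phi_j(m))$ of $\hat\Gamma_m=K_m^{1/2}\hat CK_m^{1/2}$.
>
> **Step 2.** For each $d\in\{1,2,4,\dots\}$ with $d\le N$, put $\varphi_d(m)=\log(\hat s_{d+1}(m)+1/N)$. Choose a smallest set of *knots* $\mathcal M_d\subset\mathcal M$, containing both endpoints, such that the piecewise linear interpolant of $\varphi_d$ at the knots is at most $\varphi_d+1$ on $\mathcal M$.
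>
> **Step 3.** Let $\Pi_d$ be the $L^2$ projector onto $V_d=\operatorname{span}\{K_m^{1/2}\hat\phi_j(m):j\le d,\ m\in\mathcal M_d\}$.
>
> **Output:** $G=\sum_dw_d\Pi_d$, where $w_d=N^{-2\log_2d}$.

### 3.2 Offset Transfer with One Kernel

> **Algorithm 2: Single-kernel TL-FLR**
>
> **Input:** The labeled samples; the kernel $G$ of Algorithm 1, built from curves independent of them.
>
> **Step 1.** Split the target sample in half.
>
> **Step 2.** Using the sources and the first half, run TL-FLR with kernel $G$ for every pair of penalties in $\{w_{2d}:d=1,2,4,\dots,\ d\le N\}$.
>
> **Output:** The fit with the smallest squared error on the second half.

The unlabeled curves can be obtained by setting aside half of the source curves.

## 4 Theoretical Analysis

The following is Assumption 1 of Lin and Reimherr (2022), imposed for each order. Our upper bound does not need it, and our main example satisfies it.

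**Assumption 1 (Eigenvalue decay).** We have $s_j(m)\asymp j^{-2r(m)}$, uniformly in $j\ge1$ and in $m$ on compact sets.

Under this assumption, for $nh^2\ge1$ and $r=r(m)$,
$$\Psi(m,h;n)\asymp h^{2/(2r+1)}n^{-2r/(2r+1)} .\tag{2}$$
Ridge regression with the correct kernel $K_m$ attains this rate. The cost of using one kernel for all of $\mathcal I$ turns out to be
$$Q_n=\sqrt{\log n\cdot\log\big(2+\min(m_+,\log n)\big)} .$$
It is of order $\sqrt{\log n}$ for fixed finite $m_+$, and of order $\sqrt{\log n\log\log n}$ for $m_+=\infty$.

### 4.1 Excess Risk of Single-Kernel TL-FLR

**Theorem 1 (Upper Bound).** *Suppose $n_0\le n_{\mathcal S}\le N\le n_0^\kappa$ for a fixed $\kappa$, and let $Q=Q_{n_0}$. Under (1), the output of Algorithm 2 satisfies*
$$\mathcal E(\hat\beta)=O_{\mathbb P}\Big(\Psi(m_{\mathcal S},R;n_{\mathcal S}/Q)+\Psi(m,h;n_0/Q)\Big).$$
*The kernel of Algorithm 1 also satisfies $\mathcal E^*_{n_0}(G,\delta)=O_{\mathbb P}(\Psi(m,h;n_0/Q))$ whenever $\|\delta\|_m\le h$. Both bounds are uniform over $C$, $\mathcal I$, the orders, the radii and the slopes.*

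Thus one kernel matches, up to constants, the minimax risk for known smoothness with $Q$ times fewer observations.

### 4.2 Brownian Motion in Multifractal Time

For $q\in(0,1)$, let $\mu_q$ be the law of a point in $[0,1]$ whose binary digits are independent Bernoulli$(q)$ variables. Fix $p\in(0,1)\setminus\{1/2\}$, let $W$ be a standard Brownian motion, and set
$$X(t)=W\big(\mu_p[0,t]\big).\tag{3}$$

**Proposition 1.** *The process (3) satisfies Assumption 1, where $r=r(m)$ is the unique solution of*
$$p^{1/(2r)}+(1-p)^{1/(2r)}=2^{(2m+1)/(2r)} .$$

For ordinary Brownian motion, $p=1/2$, the equation gives the affine function $r(m)=m+1$. For every other $p$ the function is strictly concave.

**Theorem 2 (Lower Bound).** *Let the curves follow (3), and write $r=r(m)$.*

*(a) Fix a compact range $\mathcal I$ and $\eta>0$. There are $c>0$ and radii $h_n(m)\in[n^{-1/2},1]$ such that the following holds for all large $n$ and every admissible kernel $G$. For each $m\in\mathcal I$ outside a set of measure at most $\eta$, some offset with $\|\delta\|_m\le h=h_n(m)$ satisfies, with probability at least $0.9$,*
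$$\mathcal E_n^*(G,\delta)\ \ge\ c\,\Psi\big(m,h;n/\sqrt{\log n}\big)\ \asymp\ (\log n)^{r/(2r+1)}\,\Psi(m,h;n).$$

*(b) Let $G$ be a fixed kernel. For almost every $m>1/2$, there are $c>0$ and infinitely many $n$ such that*
$$\sup_{\|\delta\|_m\le1}\mathbb P\Big\{\mathcal E_n^*(G,\delta)\ge c\big(\sqrt{\log n}/n\big)^{2r/(2r+1)}\Big\}\ge0.9 .$$

Part (a) matches Theorem 1. Part (b) rules out a direct analogue of the Gaussian-kernel theorem, even with the radius fixed at one.

The reason is that each order has its own informative part of the time axis. The $d$ directions that matter for order $m$ live on intervals whose binary digits have a particular frequency $q(m)$. About $\log d$ digits are involved, and these distinguish about $\sqrt{\log d}$ frequencies. A kernel ranks all directions once. For most orders, some necessary direction therefore has rank of order at least $d\sqrt{\log d}$, and fitting it means fitting the noise in all earlier directions.

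**Remark 1.** Suppose $C$ is known, $\mathcal I$ is compact and Assumption 1 holds. Then a population version of Algorithm 1 gives a kernel that does not depend on $n$ (Appendix B.1). For twice continuously differentiable $r$ it loses a factor $O(\sqrt{\log n})$, so part (b) is also sharp on compact ranges. For piecewise affine $r$ it loses only a constant, in agreement with the earlier robustness results.

### 4.3 Large Ranges of Smoothness

The second logarithm in $Q_n$ is also necessary.

**Theorem 3 (Lower Bound for Large Ranges).** *There is a universal $c>0$ with the following property. For all large $n$ and every $\mathcal I=[1,M]$ with $3\le M\le\infty$, there is a covariance $C$ with $\operatorname{tr}C\le1$ such that every admissible kernel $G$ admits $m\in\mathcal I$, $h\le1$ and an offset $\|\delta\|_m\le h$ for which, with probability at least $0.9$,*
$$\mathcal E_n^*(G,\delta)\ge c\sqrt{Q_n/Q'}\;\Psi(m,h;n/Q')\qquad\text{for all }1\le Q'\le Q_n .$$

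Hence the kernel guarantee in Theorem 1 cannot hold with any factor $Q'=o(Q_n)$.

## 5 Extension to Ordered Linear Estimators

The obstruction is not specific to ridge regression. In the spirit of Kneip (1994), call a family of estimators *ordered* if, given the target curves, its members are linear in the residual responses and their covariance operators are totally ordered by $\preceq$.

The linear maps may depend on the target curves in any way. Examples are ridge regression, gradient flow and principal component truncation for any kernel built from those curves, as well as least squares on nested models.

**Theorem 4.** *Let the curves follow (3), and fix a compact $\mathcal I$. There is $c>0$ such that, for large $n$, there are finitely many pairs $(m_i,h_i)\in\mathcal I\times[n^{-1/2},1]$ with the following property. With probability tending to one over the target curves, every ordered family $(\hat\delta_i)$ has an index $i$ for which*
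$$\sup_{\|\delta\|_{m_i}\le h_i}\mathbb E\big[\|\hat\delta_i-\delta\|_C^2\mid X_1,\dots,X_n\big]\ge c\,(\log n)^{r(m_i)/(2r(m_i)+1)}\,\Psi(m_i,h_i;n).$$

## 6 Discussion and Future Work

A smoothness-robust kernel for FLR exists up to the factor $Q_n$ in sample size, and that factor cannot be reduced. The lower bounds concern methods that follow a single regularization path. They do not apply to methods that also select among many kernels using the target responses.

**Other Models.** We assumed Gaussian curves with a common covariance. Covariate shift and functional generalized linear models remain open.

**Computation.** The weights $w_d$ are widely separated so that the ridge path behaves like least squares on nested subspaces. This makes the kernel ill conditioned. It would be useful to obtain the same guarantee with a better-conditioned kernel.

## Appendix A. Background on Concentration and the Benchmark

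Let $\hat\Sigma$ be the sample covariance of $n$ independent centered Gaussian elements with covariance $\Sigma$. Koltchinskii and Lounici (2017) show that, for $1\le t\le n$, with probability at least $1-e^{-t}$,
$$\|\hat\Sigma-\Sigma\|\lesssim\sqrt{\|\Sigma\|\operatorname{tr}\Sigma/n}+\operatorname{tr}\Sigma/n+\|\Sigma\|\sqrt{t/n}.$$
Apply this after multiplying the observations by $(\Sigma+\lambda)^{-1/2}$. It gives a universal $c_0>0$ such that, if $\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}\le c_0n$, then with probability at least $1-e^{1-c_0n}$,
$$\tfrac12(\Sigma+\lambda)\preceq\hat\Sigma+\lambda\preceq\tfrac32(\Sigma+\lambda).\tag{4}$$

Next let $z_k$ be independent $N(0,\mathbf I_n)$ vectors, and let $v_k\ge0$ be summable. Bernstein's inequality and a $1/4$-net of the sphere give, with probability at least $1-2e^{-n}$,
$$\Big\|\sum_kv_k(z_kz_k^\top-\mathbf I_n)\Big\|\lesssim\Big(n\sum_kv_k^2\Big)^{1/2}+n\max_kv_k .\tag{5}$$

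To justify the benchmark, let $d\ge1$ be the largest integer with $h^2s_d(m)\ge d/n$. Then $\Psi(m,h;n)\le3d/n$. The image under $C^{1/2}$ of the $H^m$ ball of radius $h$ contains a cube $\{\pm n^{-1/2}\}^d$. Neighboring vertices give sample laws with Kullback–Leibler divergence $2$, so Assouad's lemma bounds the minimax risk below by a multiple of $d/n$. Under Assumption 1, Lemma 2 below with $G=K_m$ and $\lambda=d^{-2r}$ gives the matching upper bound.

## Appendix B. Proofs for Section 4

Lemmas 1–3 are stated and proved in Appendix B.5.

### B.1 Proof of the Upper Bound (Theorem 1)

**The grid.** If $1/2<\bar m\le m\le\bar m+1/\Lambda$, then
$$K_{\bar m}\preceq e^2K_m+N^{-1}\mathbf I .\tag{6}$$
Indeed, with $x=3+\omega^2$, we have $x^{m-\bar m}\le e^2$ for $x\le N^2$, and $x^{-\bar m}\le1/N$ otherwise.

Given $m\in\mathcal I$, let $\bar m$ be the largest grid point not exceeding it. Either (6) applies, or $\bar m\ge\Lambda$ and $K_{\bar m}\preceq N^{-1}\mathbf I$. Since the $s_j(m)$ are also the eigenvalues of $C^{1/2}K_mC^{1/2}$, both cases give
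$$s_j(\bar m)\le e^2s_j(m)+1/N.\tag{7}$$

Apply (4) with sample size $N$ and $\lambda=1/(c_0N)$ to $C$ and to each $\Gamma_m$, $m\in\mathcal M$. These operators have trace at most one, and $|\mathcal M|\le\Lambda^2+1$. Thus, with probability tending to one,
$$\|\hat C\|\lesssim1,\qquad\hat\Gamma_m+N^{-1}\asymp\Gamma_m+N^{-1}\quad(m\in\mathcal M).\tag{8}$$
Condition on unlabeled curves satisfying (8).

**The number of knots.** Each $\varphi_d$ is nonincreasing, with values between $-\log N$ and $O(1)$. By (6) and (8), it drops by $O(1)$ between consecutive grid points. Lemma 1 gives $|\mathcal M_d|\lesssim Q$, and hence $\dim V_d\lesssim Qd$.

**Approximation.** We claim that for each $\beta$ with $\|\beta\|_m\le h$ there is $f\in V_d$ with
$$\|\beta-f\|_C^2\lesssim h^2\big(s_{d+1}(m)+1/N\big),\qquad\|f\|_{L^2}^2\lesssim Nh^2 .\tag{9}$$
By (7) and monotonicity of the norms, we may assume $m\in\mathcal M$.

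Suppose first that $m$ is a knot. Write $\beta=K_m^{1/2}g$ with $\|g\|_{L^2}=\|\beta\|_m$, project $g$ onto $\hat\phi_1(m),\dots,\hat\phi_d(m)$, and apply $K_m^{1/2}$. By (8), the resulting $f\in V_d$ satisfies
$$\|\beta-f\|_C^2\lesssim e^{\varphi_d(m)}\|\beta\|_m^2,\qquad\|f\|_{L^2}\le\|\beta\|_m .\tag{10}$$

Otherwise, let $m'<m<m''$ be the adjacent knots. Put $a'=e^{\varphi_d(m')}$, $a''=e^{\varphi_d(m'')}$ and $x_0=(a'/a'')^{1/(m''-m')}\ge1$. Split the Fourier transform of the minimal extension of $\beta$ according to whether $3+\omega^2>x_0$. This gives $\beta=\beta'+\beta''$ with
$$\|\beta'\|_{m'}^2\le x_0^{m'-m}h^2,\qquad\|\beta''\|_{m''}^2\le x_0^{m''-m}h^2 .$$
Both bounds are at most $(a'/a'')h^2\lesssim Nh^2$. Apply (10) to each part. The two error factors coincide:
$$a'x_0^{m'-m}=a''x_0^{m''-m}.$$
Their logarithm is the interpolant of $\varphi_d$ at $m$, which is at most $\varphi_d(m)+1$. Finally, (8) gives $e^{\varphi_d(m)}\lesssim s_{d+1}(m)+1/N$. This proves (9).

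**The two ridge steps.** Take $\lambda=w_{2d}=w_d/N^2$. Since $G\succeq w_d\Pi_d$, the function in (9) satisfies
$$\lambda\|f\|_G^2\le\lambda\|f\|_{L^2}^2/w_d\lesssim h^2/N .$$
In $A=C^{1/2}GC^{1/2}$, the terms with index at most $d$ have total rank $O(Qd)$. The remaining terms have total trace at most $2\lambda$. Therefore $\operatorname{tr}A(A+\lambda)^{-1}\lesssim Qd$.

Let $n$ be the sample size in either step, so that $n\le N$. Let $d$ be the minimizer in $\Psi(m,h;n/Q)$, rounded up to a power of two. Since $s_j(m)\le1/j$, we have $\Psi(m,h;n/Q)\lesssim\sqrt{Q/n}$, so $Qd=o(n)$. Lemma 2 therefore applies, and its bound is
$$O_{\mathbb P}\big(h^2s_{d+1}(m)+h^2/N+Qd/n\big)=O_{\mathbb P}\big(\Psi(m,h;n/Q)\big).$$
The same calculation with $n=n_0$ proves the assertion about $\mathcal E^*_{n_0}$.

For the sources, (1) gives $\|\beta^{(t)}-\beta_{\mathcal S}\|_C\le2$. One candidate penalty therefore yields
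$$\|\hat\beta_{\mathcal S}-\beta_{\mathcal S}\|_C^2=O_{\mathbb P}\big(\Psi(m_{\mathcal S},R;n_{\mathcal S}/Q)\big).$$
Given the sources, the target residuals have slope $\beta^{(0)}-\hat\beta_{\mathcal S}$. Apply Lemma 2 with the approximant (9) of $\beta^{(0)}-\beta_{\mathcal S}$, whose $H^m$ norm is at most $h$. By the triangle inequality, one candidate pair of penalties attains the bound in the theorem.

**Validation.** Let $n'$ be the validation sample size and $\|\cdot\|_{n'}$ the empirical prediction norm. Up to a term common to all candidates, a candidate with error $\Delta$ has validation loss
$$\|\Delta\|_{n'}^2-2\|\Delta\|_{n'}\,\zeta/\sqrt{n'} .$$
Here $\zeta\sim N(0,1)$ and $\|\Delta\|_{n'}^2\sim\|\Delta\|_C^2\chi^2_{n'}/n'$. A union bound over the $O(\log^2N)$ candidates shows that the selected one has excess risk $O_{\mathbb P}(\min\mathcal E+\log\log N/n_0)$. The last term is $O(Q/n_0)$, and $Q/n_0\le\Psi(m,h;n_0/Q)$. ∎

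**The population kernel of Remark 1.** Use the eigenfunctions of $\Gamma_m$, all powers of two $d$, the weights $w_d=e^{-d}$, and $\varphi_d(m)=-2r(m)\log d$ on all of $\mathcal I$. The argument above gives $\|\beta-f\|_C^2\lesssim h^2d^{-2r(m)}$ and $\|f\|_{L^2}^2\lesssim h^2d^{2r(m_+)}$. The penalty term is negligible because $w_{2d}/w_d=e^{-d}$. If $r''$ is bounded, $O(1+\sqrt{\log d})$ equally spaced knots suffice. If $r$ is piecewise affine, its breakpoints and the endpoints of $\mathcal I$ suffice.

### B.2 Proof of the Eigenvalue Decay (Proposition 1)

Constants here and in Appendix B.3 may depend on $p$ and on the compact range $\mathcal I$. The covariance of (3) is $\mu_p[0,s\wedge t]$. Hence $\operatorname{tr}C\le1$ and
$$\|\beta\|_C^2=\int F_\beta^2\,d\mu_p,\qquad F_\beta(s)=\int_s^1\beta(t)\,dt .$$

**Partitions.** With $\gamma=1/(2r)$, the equation for $r$ reads
$$(p2^{-2m-1})^\gamma+((1-p)2^{-2m-1})^\gamma=1 .$$
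It has a unique solution $\gamma\in(0,1)$, which is smooth in $m$ with negative derivative. Define
$$q(m)=(p2^{-2m-1})^\gamma=\frac{p^\gamma}{p^\gamma+(1-p)^\gamma}.$$
This number lies between $p$ and $1/2$, and $q'(m)\ne0$ because $p\ne1/2$. Multiplying over binary digits gives, for every dyadic interval $J$,
$$\mu_p(J)\,|J|^{2m+1}=\mu_{q(m)}(J)^{2r(m)} .\tag{11}$$

For $d\ge2$, let $\mathcal P(m,d)$ be the partition into maximal dyadic intervals with $\mu_{q(m)}(J)\le1/d$. With $p_*=\min(p,1-p)$, each of these masses is at least $p_*/d$. The partition therefore has between $d$ and $d/p_*$ members, and the quantity (11) is of order $d^{-2r}$ on each.

**Lower bound on the eigenvalues.** Fix a nonzero $\psi\in C_c^\infty(0,1)$. Let $\psi_J$ be its affine copy on $J$, and put $\beta_J=-\psi_J'$, so that $F_{\beta_J}=\psi_J$. By self-similarity, $\|\beta_J\|_C^2=\mu_p(J)\int\psi^2d\mu_p$. The vectors
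$$u_J=C^{1/2}\beta_J/\|\beta_J\|_C$$
are orthonormal for disjoint intervals.

For disjoint intervals we also have
$$\Big\|\sum_Jx_J\beta_J\Big\|_m^2\lesssim\sum_Jx_J^2|J|^{-2m-1}.$$
For integers $m\ge0$ this follows, with the $H^m(\mathbb R)$ norm, from scaling and disjointness of supports. Interpolation gives the other orders uniformly. Consequently, for a constant $B_1\ge1$,
$$\|\beta\|_m^2\le B_1d^{2r}\|\beta\|_C^2\qquad\text{for }\beta\in\operatorname{span}\{\beta_J:J\in\mathcal P(m,d)\}.\tag{12}$$
The min–max principle gives $s_d(m)\gtrsim d^{-2r}$.

**Upper bound on the eigenvalues.** Extend $F_\beta$ to $F\in H^{m+1}(\mathbb R)$ with norm $\lesssim\|\beta\|_m$. Write $F=\sum_{l\ge0}F_l$, where $F_l$ carries the frequencies $2^l\le1+|\omega|<2^{l+1}$. Fix an integer $k>m_++2$, and for $J\in\mathcal P(m,d)$ put
$$b_J^2=\sum_{l\ge0}\ \sum_{a=0}^k4^{l(m+1-a)}\|F_l^{(a)}\|_{L^2(J)}^2 .$$
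Plancherel's identity gives $\sum_Jb_J^2\lesssim\|\beta\|_m^2$.

If $2^l|J|\le1$, Taylor's formula approximates $F_l$ uniformly on $J$ by a polynomial of degree less than $k$, with error $\lesssim|J|^{k-1/2}2^{l(k-m-1)}b_J$. If $2^l|J|>1$, the Sobolev inequality on subintervals of length $2^{-l}$ gives $\|F_l\|_{L^\infty(J)}\lesssim2^{-l(m+1/2)}b_J$. Summing the two geometric series, $F$ is within $O(|J|^{m+1/2}b_J)$ of such a polynomial on $J$.

By (11), the squared $L^2(\mu_p)$ distance from $F$ to the piecewise polynomials is $\lesssim d^{-2r}\|\beta\|_m^2$. That space has dimension at most $kd/p_*$. Hence $s_j(m)\lesssim j^{-2r}$. ∎

### B.3 Proof of the Lower Bound (Theorem 2)

**Different orders use disjoint intervals.** Put $\ell=\lfloor\log d/\log(1/p_*)\rfloor$. Every member of $\mathcal P(m,d)$ has depth at least $\ell$. Let $\mathcal P^*(m,d)$ consist of the members for which the number of ones among the first $\ell$ digits is within $\sqrt\ell$ of $\ell q(m)$.

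By Chebyshev's inequality, these intervals have total $\mu_{q(m)}$-mass at least $3/4$. Each has mass at most $1/d$, so
$$|\mathcal P^*(m,d)|\ge3d/4 .$$
Call $m$ and $m'$ *separated* if $|q(m)-q(m')|>2/\sqrt\ell$. For separated orders, the intervals of $\mathcal P^*(m,d)$ and $\mathcal P^*(m',d)$ have different initial digit counts and are therefore disjoint.

**A kernel can serve few orders.** Fix $\tau>0$ and put $D=\lfloor\tau d\sqrt\ell\rfloor$. Let $P$ be the projector of Lemma 3, which has rank at most $D$. Call $m$ *covered* if $\mathbb E\|Pu_J\|^2>1/40$ for every $J\in\mathcal P^*(m,d)$.

The sum of $\|Pu\|^2$ over any orthonormal family is at most $D$. A set of pairwise separated covered orders therefore has at most $54D/d$ members. Taking a maximal such set shows that the covered values of $q(m)$ lie in finitely many intervals of total length at most
$$(54D/d)(4/\sqrt\ell)\le216\tau .$$
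Since $|q'|$ is bounded below on $\mathcal I$, the covered orders in $\mathcal I$ lie in a set $E_{d,\tau}$ of measure $O(\tau)$.

If $m$ is not covered, choose $J\in\mathcal P^*(m,d)$ with $\mathbb E\|Pu_J\|^2\le1/40$, and set
$$\rho^2=c_1D/n,\qquad\delta=\rho\,\beta_J/\|\beta_J\|_C .$$
Whenever $D_0\le D\le n$, inequality (12) and Lemma 3 give
$$\|\delta\|_m^2\le B_1d^{2r}\rho^2,\qquad\mathbb P\{\mathcal E_n^*(G,\delta)\ge\rho^2/4\}\ge0.9 .\tag{13}$$

**Part (a).** Choose $\tau$ so that $E_{d,\tau}$ has measure at most $\eta$. Take
$$d=\lceil n^{1/(2r(m_+)+2)}\rceil,\qquad h_n(m)^2=B_1d^{2r(m)}\rho^2\asymp d^{2r(m)+1}\sqrt{\log n}/n .$$
Since $r$ is increasing, $h_n(m)\in[n^{-1/2},1]$ and $D_0\le D\le n$ for large $n$. By (2),
$$\Psi\big(m,h_n(m);n/\sqrt{\log n}\big)\asymp d\sqrt{\log n}/n\asymp\rho^2 .$$
Together with (13) and (2), this proves (a).

**Part (b).** For a fixed kernel, $E_{d,\tau}$ does not involve $n$. By Fatou's lemma, the orders that lie in $E_{d,\tau}$ for all large $d$ form a set of measure $O(\tau)$. Let $\tau\to0$ along a sequence. For almost every $m\in\mathcal I$, there is then a $\tau>0$ for which $m$ is uncovered for infinitely many $d$.

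For these $d$, take $n=\lceil B_1d^{2r}D\rceil$. Then (13) gives $\|\delta\|_m\le1$, and
$$\rho^2\asymp d^{-2r}\asymp\big(\sqrt{\log n}/n\big)^{2r/(2r+1)} .$$
Exhausting $(1/2,\infty)$ by compact ranges completes the proof. ∎

### B.4 Proof of the Lower Bound for Large Ranges (Theorem 3)

Put
$$\bar M=\min(M,\sqrt{\log n}),\qquad v=\frac{\log n}{4\log\bar M},\qquad T=\lfloor\sqrt v\log\bar M\rfloor\asymp Q_n .$$
For $1\le i\le T$, define
$$m_i=e^{i/\sqrt v}\in[1,\bar M],\qquad\omega_i=e^{v/(2m_i)},\qquad\pi_i=m_i^{-v}=e^{-i\sqrt v}.$$
Since $v/m_i\ge\sqrt{\log n}/(2\log\log n)$, the frequencies $\omega_i$ grow uniformly faster than any power of $\log n$.

**The covariance.** Fix a nonzero real $g\in C_c^\infty(0,1)$ with $|\hat g(\xi)|\lesssim e^{-\sqrt{|\xi|}}$, such as a suitable Gevrey bump. Let $\chi_i$ be $g(Tt-i+1)\cos(\omega_it)$, normalized in $L^2$. These functions have disjoint supports. Uniformly in $1\le m\le\bar M$,
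$$\|\chi_i\|_m^2\lesssim\omega_i^{2m},\qquad\langle\chi_i,K_m\chi_i\rangle\lesssim\omega_i^{-2m}.\tag{14}$$

To verify (14), put $\xi=\big||\omega|-\omega_i\big|$, so that $|\hat\chi_i(\omega)|^2\lesssim e^{-2\sqrt{\xi/T}}$. Where $\xi\le\sqrt{\omega_i}$, the weights $\{(3+\omega^2)/\omega_i^2\}^{\pm m}$ are bounded, and Plancherel's identity applies. Elsewhere they are at most $\xi^{4m}$, and
$$\int_{\sqrt{\omega_i}}^\infty\xi^{4m}e^{-2\sqrt{\xi/T}}\,d\xi=o(1),$$
because $m,T\le\log n$.

Set $C=\sum_i\pi_i\,\chi_i\otimes\chi_i$, which has trace at most one for large $n$. With $t_l=(i-l)/\sqrt v$, the bounds (14) give
$$\operatorname{tr}\Gamma_{m_i}\lesssim\sum_lm_l^{-v}e^{-vm_i/m_l}=\pi_ie^{-v}\sum_le^{-v(e^{t_l}-1-t_l)}\lesssim\pi_ie^{-v}.\tag{15}$$
The last step uses $v(e^{t_l}-1-t_l)\ge\frac v3\min(t_l^2,|t_l|)\ge|i-l|/3$.

**The offset.** Take $D=\lfloor T/40\rfloor$ in Lemma 3. Some $i$ has $\mathbb E\|P\chi_i\|^2\le1/40$. Set
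$$\rho^2=c_1D/n\asymp Q_n/n,\qquad\delta=\rho\chi_i/\sqrt{\pi_i},\qquad h=\|\delta\|_{m_i}.$$
Then $\mathcal E_n^*(G,\delta)\ge\rho^2/4$ with probability at least $0.9$. By (14), $h^2\lesssim\rho^2e^v/\pi_i\le\rho^2\sqrt n$, so $h\le1$ for large $n$.

By (15), $h^2s_{d+1}(m_i)\lesssim Q_n/(nd)$ for every $d\ge1$. Choosing $d=\lceil\sqrt{Q_n/Q'}\rceil$ gives $\Psi(m_i,h;n/Q')\lesssim\sqrt{Q_nQ'}/n$. Comparison with $\rho^2$ proves the theorem. ∎

### B.5 Lemmas

**Lemma 1 (Few knots suffice).** *Let $y_0\ge\dots\ge y_L$ satisfy $y_i-y_{i+1}\le B$ and $y_0-y_L\le B\Lambda$, where $\Lambda\ge1$ and $L\le\Lambda^2$. There is a set of $O_B\big(\sqrt{\Lambda\log(2+L/\Lambda)}\big)$ indices, containing $0$ and $L$, whose piecewise linear interpolant is at most $y_i+1$ at every $i$.*

*Proof.* Let $g$ be the greatest convex minorant of the sequence. It equals $y$ at its vertices. The function $\sigma=-g'$, extended by zero beyond $L$, is nonincreasing, takes values in $[0,B]$, and has integral at most $B\Lambda$.

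For an interval $U$, let $\operatorname{osc}U$ be the essential oscillation of $\sigma$ on $U$. The chord of $g$ over $U$ exceeds $g$ by at most $|U|\operatorname{osc}U$. Starting at $0$, repeatedly move to the farthest vertex for which the interval traversed has $|U|\operatorname{osc}U\le1$. A single edge always qualifies. The chosen vertices have the required interpolation property.

To count them, join the pieces in consecutive pairs. By maximality, each joined interval has $|U|\operatorname{osc}U>1$. Consider the windows $W_0=[0,\Lambda]$ and $W_j=[2^{j-1}\Lambda,2^j\Lambda]$ for $1\le j\le j^*=\lceil\log_2(2+L/\Lambda)\rceil$.

At most $j^*$ joined intervals cross a window boundary. By Cauchy–Schwarz and monotonicity of $\sigma$, the number contained in $W_j$ is at most
$$\sum_{U\subset W_j}\sqrt{|U|\operatorname{osc}U}\le\sqrt{x_j},\qquad x_j=|W_j|\operatorname*{ess\,sup}_{W_j}\sigma .$$
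We have $x_0\le B\Lambda$ and $x_j\le2\int_{W_{j-1}}\sigma$ for $j\ge1$, so $\sum_jx_j\le3B\Lambda$. There are thus at most $j^*+\sqrt{3B\Lambda(j^*+1)}$ joined intervals. Since $j^*\lesssim\Lambda$, the claim follows. ∎

**Lemma 2 (Upper bound for ridge regression).** *Let $Y_i=\langle X_i,\beta_i\rangle+\varepsilon_i$ for $i\le n$. Put $\bar\beta=n^{-1}\sum_i\beta_i$, and suppose $\|\beta_i-\bar\beta\|_C\le2$. For a deterministic kernel $G$, let $A=C^{1/2}GC^{1/2}$ and $\mathcal N=\operatorname{tr}A(A+\lambda)^{-1}$. If $\mathcal N\le c_0n$, then for every $f$ the ridge fit satisfies, uniformly,*
$$\|\hat\beta-\bar\beta\|_C^2=O_{\mathbb P}\big(\|f-\bar\beta\|_C^2+\lambda\|f\|_G^2+\mathcal N/n\big).$$

*Proof.* Put $Z_i=G^{1/2}X_i$. Their covariance $\Sigma$ has the same nonzero eigenvalues as $A$. Write $f=G^{1/2}g$ and $\hat\beta=G^{1/2}\hat g$ with minimal norms. The normal equations give
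$$(\hat\Sigma+\lambda)(\hat g-g)=\frac1n\sum_iZ_i\langle X_i,\bar\beta-f\rangle-\lambda g+\zeta,$$
where $\zeta=n^{-1}\sum_iZ_i(\varepsilon_i+\langle X_i,\beta_i-\bar\beta\rangle)$.

Multiply by $(\hat\Sigma+\lambda)^{-1/2}$. The first two terms on the right then have squared norms at most $n^{-1}\sum_i\langle X_i,\bar\beta-f\rangle^2$ and $\lambda\|f\|_G^2$. For the third, $\mathbb E\zeta=0$, so independence and Gaussian fourth moments give
$$\mathbb E\|(\Sigma+\lambda)^{-1/2}\zeta\|^2\le13\mathcal N/n .$$
Since $\|\hat\beta-f\|_C\le\|(\Sigma+\lambda)^{1/2}(\hat g-g)\|$, the result follows from (4) and Markov's inequality. ∎

**Lemma 3 (No penalty recovers a low-ranked direction).** *There are universal constants $c_1\in(0,1]$ and $D_0$ with the following property. Let $G$ be admissible and $D_0\le D\le n$. Let $P$ project onto $D$ leading eigenvectors of $A=C^{1/2}GC^{1/2}$, or onto its range if its rank is smaller. If $C^{1/2}\delta=\rho u$, where $\|u\|=1$, $\rho^2=c_1D/n$ and $\mathbb E\|Pu\|^2\le1/40$, then*
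$$\mathbb P\{\mathcal E_n^*(G,\delta)\ge\rho^2/4\}\ge0.9 .$$

*Proof.* With probability at least $0.95$, we have $\|Pu\|^2\le1/2$. Condition on such a kernel. Let $(a_k,e_k)$ be the nonzero eigenpairs of $A$, in decreasing order, and set $a_k=0$ beyond its rank.

Represent $X_i=C^{1/2}\xi_i$ with independent isonormal processes $\xi_i$. Write $\Xi f=(\xi_i(f))_{i\le n}$ and $z_k=\Xi e_k$. The $z_k$ are independent $N(0,\mathbf I_n)$ vectors. The representer theorem gives, for $\hat\theta=C^{1/2}\hat\delta_\lambda$,
$$\hat\theta=\sum_ka_k(z_k^\top\alpha)e_k,\qquad\Big(\sum_ka_kz_kz_k^\top+n\lambda\Big)\alpha=\rho\,\Xi u+\varepsilon .\tag{16}$$

Let $w$ be the unit vector along $(\mathbf I-P)u$. Then $\langle w,u\rangle\ge1/\sqrt2$ and $\|Aw\|\le a_D$. Suppose that $\|\hat\theta-\rho u\|<\rho/2$ for some $\lambda$. It follows that
$$\|\hat\theta\|\le2\rho,\qquad\langle w,\hat\theta\rangle\ge\rho/5 .\tag{17}$$
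This is impossible if $Aw=0$, so assume $Aw\ne0$. We contradict (17) on finitely many events that do not depend on $\lambda$. For fixed $c_1$, their probabilities tend to one uniformly as $D\to\infty$. The implicit constants below do not depend on $c_1$.

*The tail acts as a penalty.* Let $k_0=Bn$ for a large universal integer $B$, and put
$$V=\sum_k\min(a_k,a_{k_0})^2\ge k_0a_{k_0}^2 .$$
Apply (5) with weights $\min(a_k,a_{k_0})^2$. Its right side is $O(V/\sqrt B)$, so the deviation is at most $V/2$ for large $B$. Hence $\|\hat\theta\|^2\ge V\|\alpha\|^2/2$.

A second application of (5) gives
$$\sum_{k>k_0}a_kz_kz_k^\top=\Big(\sum_{k>k_0}a_k\Big)\mathbf I_n+\Delta,\qquad\|\Delta\|\lesssim\sqrt{nV}.$$
Thus $\|\Delta\alpha\|\lesssim\sqrt n\rho$. A third application shows that the matrix with columns $z_k$, $k\le k_0$, has norm $O(\sqrt n)$. Therefore
$$\Big\|\sum_{k\le k_0}a_kz_kz_k^\top\alpha\Big\|\lesssim\sqrt n\,\|\hat\theta\|\lesssim\sqrt n\rho .$$
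Also $\|\Xi u\|\le2\sqrt n$. With $\bar\lambda=\lambda+n^{-1}\sum_{k>k_0}a_k$, equation (16) becomes
$$n\bar\lambda\,\alpha=\varepsilon+y,\qquad\|y\|\lesssim\sqrt n\rho .\tag{18}$$

*The leading directions force a large penalty.* Let $Z=(z_1,\dots,z_D)$. With high probability, $\|Z^\top\varepsilon\|\ge\frac12\sqrt{nD}$. Moreover $\|Z^\top y\|\lesssim n\rho=\sqrt{c_1nD}$, so $\|Z^\top y\|\le\frac14\sqrt{nD}$ for small $c_1$. By (16)–(18),
$$2\rho\ge\|P\hat\theta\|\ge a_D\|Z^\top\alpha\|\ge\frac{a_D}{4\bar\lambda}\sqrt{D/n}.$$
Hence $a_D/\bar\lambda\le8\sqrt{c_1}$.

*That penalty suppresses the signal.* The vector $z=\Xi Aw/\|Aw\|$ is standard normal and independent of $\varepsilon$. With high probability, $\|z\|\le2\sqrt n$ and $|z^\top\varepsilon|\le\sqrt{c_1nD}=n\rho$. By (18),
$$|\langle w,\hat\theta\rangle|=\|Aw\|\,|z^\top\alpha|\lesssim(a_D/\bar\lambda)\rho\lesssim\sqrt{c_1}\,\rho .$$
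For small $c_1$ this contradicts (17). Finally, choose $D_0$ so that the excluded events have total probability at most $0.05$. ∎

## Appendix C. Proof for Section 5 (Theorem 4)

Use $d$, $\ell$, $\rho$ and $h_n(m)$ from the proof of Theorem 2(a), with $\tau=1$. Choose $\asymp\sqrt\ell$ pairwise separated orders $m_i\in\mathcal I$, and put $h_i=h_n(m_i)$. The vectors $u_J$ with $J\in\bigcup_i\mathcal P^*(m_i,d)$ form an orthonormal family $\mathcal U$ of size $\asymp d\sqrt\ell$.

With probability tending to one, $\|\Xi u\|^2\le2n$ for every $u\in\mathcal U$. Since $\Xi u_J=(\langle X_j,\beta_J\rangle/\|\beta_J\|_C)_{j\le n}$, this event depends only on the curves. Condition on curves in this event.

Write $C^{1/2}\hat\delta_i=H_iY$, where $Y$ is the vector of residual responses. The covariances $H_iH_i^*$ are totally ordered. The right side in the theorem is of order $\rho^2$ for every $i$. We are therefore done unless every $\hat\delta_i$ has worst-case conditional risk at most $\rho^2/4$, which we now assume.

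For $J\in\mathcal P^*(m_i,d)$, the offset $\rho\beta_J/\|\beta_J\|_C$ has $H^{m_i}$ norm at most $h_i$ by (12). The bias of $\hat\delta_i$ at this offset is at most $\rho/2$, so $\langle u_J,H_i\Xi u_J\rangle\ge1/2$. Cauchy–Schwarz gives
$$\|H_i^*u_J\|^2\ge\frac1{4\|\Xi u_J\|^2}\ge\frac1{8n}.$$

Let $i_0$ index the largest covariance. Then $\|H_{i_0}^*u\|^2\ge1/(8n)$ for every $u\in\mathcal U$. The conditional risk of $\hat\delta_{i_0}$ is at least its variance, and
$$\operatorname{tr}H_{i_0}H_{i_0}^*\ge\frac{|\mathcal U|}{8n}\gtrsim\rho^2 .\qquad∎$$
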